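# The Price of Computing the Tubal Nuclear Norm Estimator: A Sharp Logarithmic Loss for Local Minimisers and an Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Assoweh, Chrétien and Tamadazte proposed to reconstruct a tensor by least squares penalised with the sum of the Euclidean norms of its singular tubes. They stated an oracle inequality and computed the estimator by iterative thresholding. The penalty is not convex, and we determine what this costs. Under their assumptions, global minimisers still satisfy the inequality with a universal constant. For the unconstrained problem with a design of condition number at most $\kappa$, local minimisers and the limit points of thresholding satisfy it with constant $(\frac12+o(1))\log\kappa$. The coefficient $\frac12$ is optimal: in large enough dimensions, there are noiseless problems on which thresholding started at zero converges to a strict local minimiser with this error. Global minimisation is intractable. For $d\times d\times n_3$ tensors, general linear measurements and polyhedral constraints, a convex program approximates the least squares objective within $\gamma_d=(1+\frac13+\dots+\frac1{2d-1})^{1/2}$, and any smaller constant factor is NP-hard. Without constraints, the threshold still has order $\sqrt{\log d}$.

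**Keywords:** tubal SVD; oracle inequality; local minimisers; hardness of approximation

## 1. Introduction

### 1.1. Motivations and Contributions

Motivated by Optical Coherence Tomography, Reference [1] studies regression in the t-SVD framework of [2] with the penalty $\|\cdot\|_\circledast$, the sum of the norms of the singular tubes. Its main theorem, modelled on [3], bounds the excess error over any tensor of tubal rank $r$ by a constant times $\rho^2\lambda^2r$. Here $\lambda$ is the penalty level and $\rho^{-2}$ is a lower bound on the design operator. The paper also asserts that iterative thresholding converges to the estimator.

Both arguments assume that $\|\cdot\|_\circledast$ is convex, and it is not. So we must ask whether the guarantee survives, how much of it the algorithm retains, and whether the estimator can be computed at all. Our contributions are the following.

- Global minimisers satisfy the oracle inequality with constant $8$ (Theorem 1).
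- Without constraints, and for condition number at most $\kappa$, the best dimension-free constant for local minimisers and for thresholding is $(\frac12+o(1))\log\kappa$ (Theorems 2 and 3). This is the main result.
- With general measurements and polyhedral constraints, the approximation threshold is exactly $\gamma_d$, unless P = NP. Without constraints it has order $\sqrt{\log d}$ (Theorem 4).
- Exact minimisation of the penalty is NP-hard already for completion from observed tubes with $n_3=2$ (Theorem 5).

### 1.2. Background

#### 1.2.1. The Penalty

The functional $\|\cdot\|_\circledast$ appears in [4] as the tensor tubal norm, and Conjecture 2.4.1 there asserts that it is a norm. The later paper [5] works with the convex sum of the nuclear norms of the Fourier slices. We claim no priority for the failure of convexity; our subject is its quantitative effect.

#### 1.2.2. Local Minimisers

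Loh and Wainwright [6] control stationary points when the penalty becomes convex after adding a small quadratic. No quadratic makes $\|\cdot\|_\circledast$ convex. For rank-constrained hard thresholding, the guarantees of [7,8] compare with matrices whose rank is smaller by a factor $\kappa^2$. Recent landscape results for the factorised matrix Lasso [9] and for tubal factorisations [10] assume restricted isometry.

Our bound allows any $\kappa$, and the algorithm has no rank parameter. On the other hand, our $\kappa$ is a global condition number, as befits the assumption of [1], whereas those works use restricted ones. The idea of treating local minimisers as fixed points of thresholding comes from Ha, Liu and Barber [8].

#### 1.2.3. Hardness

Label Cover reductions to optimisation over linear systems go back to [11], and encoding a label by all its hashes is the usual long code device. We combine these with the extremal case of an inequality for singular tubes. Theorem 5 rests on a theorem of Peeters [12].

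### 1.3. Plan of the Paper

Sections 2 and 3 introduce the notation, the model and the algorithm. Section 4 proves the error bounds and their sharpness, and Section 5 treats complexity. Two technical proofs are in Appendix A.

## 2. Background on Tensors and the t-SVD

For $A\in\mathbb R^{n_1\times n_2\times n_3}$, put $d=\min(n_1,n_2)$. Let $A[k]$, $k\in\mathbb Z/n_3\mathbb Z$, be the frontal slices after the *unitary* Fourier transform along the tubes. Then $A[-k]=\overline{A[k]}$, and we choose all SVDs compatibly with this symmetry. Define
$$s_i(A)=\big(\sigma_i(A[k])\big)_k\in\mathbb R^{n_3},$$
with $s_i(A)=0$ for $i>d$. The tubal rank is the number of nonzero $s_i(A)$.

**Definition 1.** With $\|\cdot\|$ the Euclidean norm, set
$$\|A\|_\circledast=\sum_i\|s_i(A)\|,\qquad \|A\|_{S_\infty}=\|s_1(A)\|,\qquad \|A\|_\diamond=\Big(\sum_k\|A[k]\|_*^2\Big)^{1/2}.$$

By Parseval's identity, the first two are those of [1]. The third is a norm.

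For real matrices $Z_1,\dots,Z_J$ with $2J<n_3$, let $[Z_1,\dots,Z_J]$ be the tensor with slices $Z_k/\sqrt2$ at frequencies $\pm k$ and zero slices elsewhere. We call the $Z_k$ its *channels*. Its $i$th singular tube has squared norm $\sum_k\sigma_i(Z_k)^2$.

For example, when $|t|\le1$,
$$\big\|[\operatorname{diag}(1,0),\operatorname{diag}(1+t,1-t)]\big\|_\circledast=\sqrt{1+(1+|t|)^2}+1-|t|.$$
This has a concave corner at $t=0$, so the penalty is not convex, even after adding a quadratic.

We use three standard facts. They follow slice by slice from the inequalities of von Neumann and Weyl [13].

- **(F1)** $\langle A,B\rangle\le\sum_i\langle s_i(A),s_i(B)\rangle\le\|A\|_{S_\infty}\|B\|_\circledast$.
- **(F2)** $\sum_i\|s_i(A)-s_i(B)\|^2\le\|A-B\|_F^2$. Hence $N_j(A):=\sum_{i\le j}\|s_i(A)\|$ is $\sqrt j$-Lipschitz, and $\|s_j(A)\|\le\|A\|_F/\sqrt j$.
- **(F3)** If $A-B$ has tubal rank at most $r$, then $s_{i+r}(A)\le s_i(B)$ entrywise.

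**Lemma 1.** *We have $\|A\|_\diamond\le\|A\|_\circledast\le\gamma_d\|A\|_\diamond$, where $\gamma_d^2=\sum_{i\le d}(2i-1)^{-1}$.*

**Proof.** Write $s_i=s_i(A)$. Since $\|A\|_\diamond=\|\sum_is_i\|$, the first bound is the triangle inequality. The $s_i$ are nonnegative and decrease entrywise, so
$$\|A\|_\diamond^2=\sum_{i,j}\langle s_i,s_j\rangle\ge\sum_i(2i-1)\|s_i\|^2.$$
Cauchy–Schwarz gives the second bound. ∎

## 3. Measurement Model and the Estimator

### 3.1. The Observation Model

We observe $Y_i=\langle X_i,A_0\rangle+\xi_i$ for $i=1,\dots,n$. Put
$$\Sigma A=\frac1n\sum_i\mathbb E[\langle X_i,A\rangle X_i],\qquad \|A\|_\Pi^2=\langle A,\Sigma A\rangle,$$
$$b=\frac1n\sum_iY_iX_i,\qquad M=b-\Sigma A_0.$$
Our results are deterministic given $\Sigma$ and $b$. Every positive definite $\Sigma$ arises from a fixed design, for which noiseless data give $M=0$. The assumptions are:

- **(H1)** $\Sigma\succeq\rho^{-2}I$, $\lambda>0$ and $\lambda\ge2\|M\|_{S_\infty}$.
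- **(H2)** $\Sigma\preceq\kappa\rho^{-2}I$.

For the unconstrained problem, (H1) is the hypothesis of [1, Theorem 5].

### 3.2. The Estimator and the Algorithm

The estimator minimises, over a convex set $\mathbb A$,
$$L(Z)=\|Z\|_\Pi^2-2\langle b,Z\rangle+\lambda\|Z\|_\circledast .$$

Given $W$ and $\theta>0$, write $w_i=s_i(W)$ and set
$$g_i=\frac{w_i}{\max(\theta,\|w_i\|)},\qquad z_i=w_i-\theta g_i=\Big(1-\frac{\theta}{\|w_i\|}\Big)_+w_i. \tag{1}$$
Choose SVDs of the slices of $W$. Replace the singular values by the $z_i$ to get a tensor $Z$, and by the $g_i$ to get a tensor $G$. Thus $W=Z+\theta G$. Let $\mathcal S_\theta(W)$ be the set of tensors $Z$ obtained in this way.

The $z_i$ decrease entrywise, so $z_i=s_i(Z)$. Also $\|g_i\|\le1$ and $\langle g_i,z_i\rangle=\|z_i\|$. The $g_i$, however, need not decrease.

We take the algorithm of [1, Section 5.5] in its standard proximal gradient form, for $\mathbb A$ the whole space:
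$$Z^{t+1}\in\mathcal S_{\delta\lambda/2}\big(Z^t-\delta(\Sigma Z^t-b)\big). \tag{2}$$

## 4. Main Results

### 4.1. Preliminary Remarks

Fix an integer $r\ge1$ and a tensor $A$ of tubal rank at most $r$. The excess error of $Z$ is
$$\mathcal E(Z)=\|Z-A_0\|_\Pi^2-\|A-A_0\|_\Pi^2 .$$
We write $H=Z-A$ and $h=\|H\|_F$. By (F2) and (F3), for every $j$,
$$\sum_{i>j}\|s_i(Z)\|\ge\|H\|_\circledast-\sqrt{j+r}\,h. \tag{3}$$
Multiplying $L$ by a constant and rescaling the tensors, we may assume in the proofs of this section that $\rho=1$ and $\lambda=2$. Then $\|M\|_{S_\infty}\le1$.

**Theorem 1.** *Assume (H1). If $Z$ is a global minimiser of $L$ over a convex set containing $A$, then $\mathcal E(Z)\le8\rho^2\lambda^2r$.*

**Proof.** Let $Z'=A+H/2$. Expanding $L(Z)\le L(Z')$ and using (F1) gives
$$\mathcal E(Z)\le-\tfrac12h^2+2\|H\|_\circledast+4\big(\|Z'\|_\circledast-\|Z\|_\circledast\big).$$
By (F2), $N_r(Z')-N_r(Z)\le\sqrt r\,h/2$. By (F3), $\sum_{i>r}\|s_i(Z')\|\le\|H\|_\circledast/2$. Together with (3) for $j=r$, these yield
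$$\mathcal E(Z)\le-\tfrac12h^2+(2+4\sqrt2)\sqrt r\,h\le\tfrac12(2+4\sqrt2)^2r<32r. \qquad ∎$$

### 4.2. The Thresholding Operator

**Lemma 2.** *The local minimisers of $Z\mapsto\|Z-W\|_F^2+2\theta\|Z\|_\circledast$ are exactly the elements of $\mathcal S_\theta(W)$, and they are all global minimisers.*

The proof is in Appendix A.1.

If the penalty were a norm with dual $\|\cdot\|_{S_\infty}$, we would have $\|G\|_{S_\infty}\le1$. The next lemma gives the correct bound and is the source of the logarithm.

**Lemma 3.** *In the notation (1), for $0\le j<d$,*
$$\sum_k\max_{i>j}g_{ik}^2\le1+2\log\big(1+\|z_{j+1}\|/\theta\big).$$

**Proof.** Let $i(k)>j$ attain the maximum, and put $c_k=w_{i(k),k}^2$. Number the frequencies so that $i(k)$ is nonincreasing, and let $C_k=\sum_{k'\le k}c_{k'}$.

For $k'\le k$ we have $w_{i(k),k'}\ge w_{i(k'),k'}$. Hence $\|w_{i(k)}\|^2\ge C_k$. Also $\sum_kc_k\le\|w_{j+1}\|^2$. The sum in the statement is therefore at most
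$$\sum_k\frac{c_k}{\max(\theta^2,C_k)}\le\int_0^{\|w_{j+1}\|^2}\frac{du}{\max(\theta^2,u)} .$$
Conclude with $\|w_{j+1}\|\le\theta+\|z_{j+1}\|$. ∎

The following inequality replaces the subdifferential calculus of [1].

**Lemma 4.** *Let $Z\in\mathcal S_\theta(W)$ and $G=(W-Z)/\theta$. For every integer $K\ge2$, with $\beta_K=1+(K-1)^{-1/2}$,*
$$\|H\|_\circledast-\langle G,H\rangle\le\sqrt r\,h\left(2\sqrt{K+1}+\beta_K\sqrt{1+2\log\Big(1+\frac h{\theta\sqrt r}\Big)}\right).$$

**Proof.** Put $j=Kr$. Let $\mathcal P$ act on each slice by projecting, on the left and on the right, off the first $j$ singular vectors of $W$. If $j\ge d$, take $\mathcal P=0$. Then
$$\langle G,H\rangle=\langle G-\mathcal PG,H\rangle+\sum_{i>j}\|z_i\|-\langle\mathcal PG,\mathcal PA\rangle .$$
The first term is at least $-\sqrt j\,h$. The second is bounded below by (3).

For the third term, (F2) and (F3) give
$$\|z_{j+1}\|\le\|s_{j+1-r}(H)\|\le\frac h{\sqrt{(K-1)r}}.$$
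The tensor $\mathcal PA=\mathcal PZ-\mathcal PH$ has tubal rank at most $r$. So, by (F2),
$$\|\mathcal PA\|_\circledast=N_r(\mathcal PA)\le r\|z_{j+1}\|+\sqrt r\,h\le\beta_K\sqrt r\,h .$$
Lemma 3 gives $\|\mathcal PG\|_{S_\infty}^2\le1+2\log(1+h/(\theta\sqrt r))$. Applying (F1) finishes the proof. ∎

### 4.3. Error Bound

**Theorem 2.** *For every $\varepsilon>0$ there are $C_\varepsilon,\eta>0$, depending only on $\varepsilon$, with the following property. Assume (H1) and (H2), let $\mathbb A$ be the whole space, and put*
$$R=\rho^2\lambda^2r\Big(\big(\tfrac12+\varepsilon\big)\log\kappa+C_\varepsilon\Big).$$

*(a) Every local minimiser $Z$ of $L$ satisfies $\mathcal E(Z)\le R$.*

*(b) Every sequence (2) with $\delta=\rho^2/\kappa$ satisfies $\limsup_t\mathcal E(Z^t)\le R$.*

*(c) The average $\bar Z^T$ of its terms $Z^1,\dots,Z^T$, with weights proportional to $(1+\eta/\kappa)^t$, satisfies*
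$$\mathcal E(\bar Z^T)\le R+\kappa\rho^{-2}(1+\eta/\kappa)^{1-T}\|Z^0-A\|_F^2 .$$

**Proof.** Choose $K$ and $\eta\in(0,\frac12)$ so that $2\beta_K^2/(1-2\eta)\le2+4\varepsilon$. Apply Lemma 4 with $\theta=1/\kappa$ and write $h=v\sqrt r$. Since $1+\kappa v\le\kappa(1+v)$ and $\beta_K\le2$,
$$\frac2r\big(\|H\|_\circledast-\langle G,H\rangle\big)\le2v\beta_K\sqrt{2\log\kappa}+4v\Big(\sqrt{K+1}+\sqrt{1+2\log(1+v)}\Big).$$
The first term on the right is at most $(1-2\eta)v^2+(2+4\varepsilon)\log\kappa$. The second is at most $\eta v^2+4C_\varepsilon$ for a suitable $C_\varepsilon$. Thus
$$2\big(\|H\|_\circledast-\langle G,H\rangle\big)\le(1-\eta)h^2+R. \tag{4}$$

Let $B=\kappa I-\Sigma\succeq0$, $\|\cdot\|_B^2=\langle\cdot,B\,\cdot\rangle$ and $H_t=Z^t-A$. If $G$ is the tensor associated with the step from $Z^t$ to $Z^{t+1}$, then
$$\Sigma(Z^{t+1}-A_0)=M-G+B(H_t-H_{t+1}).$$
Insert this into the identity $\mathcal E(Z)=2\langle\Sigma(Z-A_0),H\rangle-\|H\|_\Pi^2$. By (F1) and (4),
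$$\mathcal E(Z^{t+1})\le R-\eta\|H_{t+1}\|_F^2+2\langle B(H_t-H_{t+1}),H_{t+1}\rangle. \tag{5}$$

Next, up to a term independent of $Z$,
$$L(Z)+\|Z-Z^t\|_B^2=\kappa\big\|Z-Z^t+\kappa^{-1}(\Sigma Z^t-b)\big\|_F^2+2\|Z\|_\circledast. \tag{6}$$

*(a)* If $Z^t$ is a local minimiser of $L$, it is a local minimiser of (6). By Lemma 2, we may take $Z^{t+1}=Z^t$ in (2). Then (5) gives the claim.

*(b)* By Lemma 2 and (6), $L(Z^{t+1})+\|Z^{t+1}-Z^t\|_B^2\le L(Z^t)$. As $L$ is coercive, the iterates are bounded and $B(H_t-H_{t+1})\to0$. Apply (5).

*(c)* The last term of (5) is at most $\|H_t\|_B^2-\|H_{t+1}\|_B^2$. Hence
$$\mathcal E(Z^{t+1})-R\le\|H_t\|_B^2-(1+\eta/\kappa)\|H_{t+1}\|_B^2 .$$
Multiply by $(1+\eta/\kappa)^t$, sum over $t<T$, and use the convexity of $\mathcal E$. ∎

### 4.4. Sharpness of the Error Bound

**Theorem 3.** *For every $\varepsilon\in(0,\frac12)$ there are $\kappa_\varepsilon$ and $c_\varepsilon$ with the following property. Let $\kappa\ge\kappa_\varepsilon$, $r\ge1$, $\lambda>0$, $d\ge c_\varepsilon r\log\kappa$ and $n_3\ge c_\varepsilon\log\kappa$.*

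*(a) There is a noiseless problem with $I\preceq\Sigma\preceq\kappa I$ and $A_0$ of tubal rank $r$, in which $L$ has a strict local minimiser $Z^*$ with*
$$\|Z^*-A_0\|_\Pi^2\ge\|Z^*-A_0\|_F^2\ge\big(\tfrac12-\varepsilon\big)\lambda^2r\log\kappa .$$
*For every step $0<\delta\le1/\kappa$, the iteration (2) started at zero converges to $Z^*$.*

*(b) Let $\Sigma$ multiply the diagonal tubes by $1$ and all other tubes by $\kappa$. There are a target $A_0$ and a tensor $A$ of tubal rank $r$ such that, with $M=0$, some strict local minimiser $Z^*$ has $\mathcal E(Z^*)\ge(\frac12-\varepsilon)\lambda^2r\log\kappa$.*

In (a), the global minimisers have error at most $8\lambda^2r$ by Theorem 1. For large $\kappa$, the algorithm therefore misses the estimator. Part (b) shows that merely weighting the tubes unequally already forces the logarithm in the oracle inequality.

**Proof.** Take $\lambda=2$. Since $(1-q^2)/\log(1/q)\to2$ as $q\to1$, we can fix $q,\mu\in(0,1)$ with
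$$\mu^2\,\frac{1-q^2}{\log(1/q)}>2-4\varepsilon. \tag{7}$$
Below, $O(1)$ denotes quantities bounded in terms of $q$ alone, and $\kappa$ is large.

*Step 1: a staircase of singular values.* Let $J$ be the largest integer with $q^{J-1}\ge3/\kappa$. Put $\nu_l=q^{l-1}$ for $l\le J$, and $\nu_{J+1}=0$. Define $J\times J$ arrays by
$$c_{lk}=\sqrt{\nu_k^2-\nu_{k+1}^2}\;\mathbf 1_{l\le k},\qquad g_{lk}=\frac{c_{lk}}{\nu_l},\qquad z=c-\frac2\kappa\,g .$$
Row $l$ of $c$ has norm $\nu_l$, so the rows of $g$ are unit vectors. For $0\le\theta<2/\kappa$,
$$z_{lk}+\theta g_{lk}=\Big(1-\frac{2/\kappa-\theta}{\nu_l}\Big)c_{lk} \tag{8}$$
is positive and strictly decreasing in $l$ for $l\le k$, and zero for $l>k$.

The entries of $z$ and $g$ are nonnegative, and
$$\|c\|^2\le(1-q^2)^{-1},\qquad\langle c,g\rangle\le(1-q)^{-1}. \tag{9}$$
Let $g^\circ$ be the diagonal part of $g$. Then
$$\Gamma:=\|g^\circ\|^2\ge J(1-q^2)\ge\frac{1-q^2}{\log(1/q)}\log\frac\kappa3. \tag{10}$$

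For an array $x$, let $T(x)$ be the tensor whose $k$th channel is $\operatorname{diag}(x_{1k}I_r,\dots,x_{Jk}I_r)$, padded with zeros. It fits in the given dimensions, and $\langle T(x),T(x')\rangle=r\langle x,x'\rangle$. Set $Z^*=T(z)$ and $G=T(g)$. By (8), $\|Z^*\|_\circledast=\langle G,Z^*\rangle$.

*Step 2: a criterion for local minimality.* Write any tensor as $Z=D+O$, where the slices of $D$ are diagonal and those of $O$ have zero diagonal. Appendix A.2 shows that, for $Z$ near $Z^*$,
$$\|Z\|_\circledast\ge\langle G,Z\rangle-\frac\kappa3\|O\|_F^2. \tag{11}$$
Suppose that $\Sigma\succeq I$, that $\Sigma O=\kappa O$ for every such $O$, and that $b=\Sigma Z^*+G$. Then, for $Z$ near $Z^*$,
$$L(Z)-L(Z^*)=\|Z-Z^*\|_\Pi^2+2\big(\|Z\|_\circledast-\langle G,Z\rangle\big)\ge\|D-Z^*\|_F^2+\frac\kappa3\|O\|_F^2 .$$
So $Z^*$ is a strict local minimiser.

*Step 3: the design for (a).* Let $e$ be the array with a single $1$ in position $(1,1)$. Put
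$$a=\mu g^\circ+\alpha e,\qquad p=a-z-g/\kappa,$$
where $\alpha$ is chosen so that $\langle p,z\rangle=0$. We have $z_{11}\ge\sqrt{1-q^2}/3$ and $0\le z\le z+g/\kappa\le c$. Thus (9) gives $\alpha=O(1)$, and then
$$\langle p,g\rangle=\mu\Gamma+O(1),\qquad\|p\|^2=\mu^2\Gamma+O(1),\qquad\|a-z\|^2=\mu^2\Gamma+O(1).$$
Since $\mu<1$, for large $\kappa$ we have $0<\|p\|^2\le(1-1/\kappa)\langle p,g\rangle$.

Let $A_0=T(a)$, which has tubal rank $r$ because $a$ is diagonal. Let $P=T(p)$, and define $\Sigma$ by
$$\Sigma^{-1}Z=\frac Z\kappa+\frac{\langle P,Z\rangle}{\langle P,G\rangle}\,P .$$
Then $I\preceq\Sigma\preceq\kappa I$, and $\Sigma=\kappa I$ on $P^\perp$. This subspace contains $Z^*$ and every tensor $O$ of Step 2. Moreover, $\Sigma^{-1}G=G/\kappa+P=A_0-Z^*$. The noiseless data are therefore
$$b=\Sigma A_0=\Sigma Z^*+G=\kappa Z^*+G.$$
By Step 2, $Z^*$ is a strict local minimiser. By (7) and (10), for large $\kappa$,
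$$\|Z^*-A_0\|_F^2=r\big(\mu^2\Gamma+O(1)\big)\ge(2-4\varepsilon)\,r\log\kappa .$$

*Step 4: the iteration.* We claim that $Z^t=\alpha_tZ^*$, where $\alpha_0=0$ and $\alpha_t=1-(1-\delta\kappa)^t$ for $t\ge1$. If this holds at time $t$, the argument of $\mathcal S_\delta$ in (2) is $\alpha_{t+1}Z^*+\delta G$.

Since $\delta/\alpha_{t+1}\le1/\kappa$, (8) shows that the diagonals of this tensor are in decreasing order. Nonzero ties occur only within the groups of $r$ identical tubes, which are all shrunk by the same factor. So the output is unique, and it equals $\alpha_{t+1}Z^*$. This proves (a).

*Step 5: proof of (b).* Take $A_0=Z^*+G$. Then $b=\Sigma A_0=\Sigma Z^*+G$, and Step 2 applies. Let $A=T((z+g)^\circ)$, where $\circ$ again denotes the diagonal part. By (9),
$$\mathcal E(Z^*)=r\big(\|g\|^2-\|z+g\|^2+\|(z+g)^\circ\|^2\big)\ge r\big(\Gamma-O(1)\big).$$
Conclude by (7) and (10). ∎

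## 5. Computational Complexity

### 5.1. The Approximation Threshold

For a fixed design, $L$ differs by a constant from the nonnegative objective
$$F(Z)=\frac1n\sum_i\big(Y_i-\langle X_i,Z\rangle\big)^2+\lambda\|Z\|_\circledast .$$
We fix $n_1=n_2=d$ and let $n_3$ be part of the input. Data are rational in the real orthonormal Fourier coordinates. These are the real and imaginary parts of $\sqrt2Z[k]$ for $0<k<n_3/2$, together with the self-conjugate slices.

**Theorem 4.** *Fix $d\ge2$ and $\varepsilon>0$, and consider minimising $F$ over a nonempty polyhedron $\mathbb A$.*

*(a) The minimum can be approximated within $\gamma_d+\varepsilon$ in polynomial time.*

*(b) Approximating it within $\gamma_d-\varepsilon$ is NP-hard, even when $\Sigma$ is a multiple of the identity.*

*(c) There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$, approximating it within $c\sqrt{\log d}$ is NP-hard even when $\mathbb A$ is the whole space.*

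Note that $\gamma_d^2=\frac12\log d+O(1)$.

We use the following consequence of the PCP and parallel repetition theorems [14–16]. A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Lambda_U,\Lambda_V$, and a map $\pi_{uv}:\Lambda_U\to\Lambda_V$ for each edge. A labelling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. There is an absolute $\beta\ge1$ such that, for each $\zeta\in(0,\frac12]$, the following cases are NP-hard to distinguish, with alphabets of size at most $\zeta^{-\beta}$:

- **Yes:** some labelling satisfies every edge.
- **No:** no labelling satisfies more than a fraction $\zeta$ of the edges.

**Proof of Theorem 4.** For (a), replace $\|\cdot\|_\circledast$ by $\|\cdot\|_\diamond$. Solve this convex problem to small relative error by the ellipsoid method, and apply Lemma 1. Relative error is achievable because the optimum is either zero, attained at $Z=0$, or at least exponentially small in the input length.

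*The construction.* Let $\mathcal Q$ be the affine space of families $p=(p_w)_{w\in U\cup V}$ of real functions on labels such that
$$\sum_ap_w(a)=1\ \text{ for all }w,\qquad p_v=(\pi_{uv})_*p_u\ \text{ for all }uv\in E .$$
Here $f_*p(y)=\sum_{a\in f^{-1}(y)}p(a)$. If the feasible set used below is empty, we can detect this and answer No.

Fix $m\le d$. Define $a_1,\dots,a_m>0$ by $\sum_{j\ge i}a_j^2=(2i-1)^{-2}$. Then $\sum_jj^2a_j^2=\gamma_m^2$. For every $j\le m$, $v\in V$ and $f:\Lambda_V\to\{1,\dots,j\}$, create the channel
$$\frac{j\,a_j}{\gamma_m\sqrt{|V|\,j^{|\Lambda_V|}}}\;\operatorname{diag}(f_*p_v),$$
padded with zeros. Call the resulting tensor $Z(p)$. For fixed $m$ and $\zeta$, it has polynomially many channels.

In the Yes case, take for $p_w$ the point masses of a satisfying labelling. Then $Z(p)$ has tubal rank one and $\|Z(p)\|_\circledast=1$.

*The No case.* Let $p\in\mathcal Q$ and $\Delta=\mathbb E_v\|p_v\|_2$. Label each vertex $w$ independently with distribution $|p_w|/\|p_w\|_1$. Since $|p_v|\le(\pi_{uv})_*|p_u|$, the edge $uv$ is satisfied with probability at least
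$$\frac{\|p_v\|_2^2}{\|p_u\|_1\|p_v\|_1}\ge\frac{\|p_v\|_2^2}{\|p_u\|_1^2}.$$
The average of this over edges is at most $\zeta$. By Cauchy–Schwarz,
$$\Delta^2\le\zeta\,\mathbb E_u\|p_u\|_1^2. \tag{12}$$

For uniformly random $f$,
$$\mathbb E_f\|f_*p_v-j^{-1}\mathbf 1\|_2^2=(1-1/j)\|p_v\|_2^2.$$
Hence $\mathbb E_{v,f}\,\sigma_i(\operatorname{diag}f_*p_v)\ge1/j-\Delta$ for $i\le j$. Jensen's inequality gives
$$\|s_i(Z(p))\|^2\ge\gamma_m^{-2}\sum_{j\ge i}a_j^2(1-j\Delta)_+^2\ge\frac{(1-m\Delta)_+^2}{\gamma_m^2(2i-1)^2}.$$
Summing the square roots over $i\le m$, we obtain
$$\|Z(p)\|_\circledast\ge(1-m\Delta)\gamma_m. \tag{13}$$

Adding channels or increasing their weights preserves (13). We may therefore round all weights up to rationals, changing the Yes value by a factor arbitrarily close to one.

*Proof of (b).* Take $m=d$ and impose $p\ge0$. Then (12) gives $\Delta\le\sqrt\zeta$. For each $u\in U$ and $a\in\Lambda_U$, add a channel whose only possibly nonzero entry is $\varepsilon'|U|^{-1/2}p_u(a)$.

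Now $p$ can be read off linearly from $Z(p)$. So $\mathbb A=\{Z(p):p\in\mathcal Q,\ p\ge0\}$ is an explicitly described polytope. Up to rounding, the minimum of the penalty on it is at most $\sqrt{1+\varepsilon'^2}$ in the Yes case, and at least $(1-d\sqrt\zeta)\gamma_d$ in the No case.

Measure every coordinate once, with response zero, so that $F=\|Z\|_F^2/n+\lambda\|Z\|_\circledast$. Taking $\zeta$, $\varepsilon'$ and $1/\lambda$ small proves (b).

*Proof of (c).* Let $m$ be the largest integer with $(4m^3)^\beta\le d$, and put $\zeta=1/(4m^3)$. Then $|\Lambda_U|\le d$. Allow signed $p$, and add the channels $|U|^{-1/2}\operatorname{diag}(p_u)$ for $u\in U$. The Yes value is now at most $2$, including rounding.

In the No case, suppose that $\|Z(p)\|_\circledast\le\gamma_m$. By Lemma 1,
$$\mathbb E_u\|p_u\|_1^2\le\|Z(p)\|_\diamond^2\le\gamma_m^2\le m.$$
Then (12) gives $m\Delta\le\frac12$, and (13) applies. So the penalty is at least $\gamma_m/2$ everywhere on the affine space $\mathcal L=Z(\mathcal Q)$.

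Use as design the projections of the coordinate vectors onto the orthogonal complement of the direction space of $\mathcal L$. Take the responses from any point of $\mathcal L$. These data are computable in polynomial time, and
$$F(Z)=\operatorname{dist}(Z,\mathcal L)^2/n+\lambda\|Z\|_\circledast.$$
The penalty is $\sqrt d$-Lipschitz by (F2). With $\lambda=1/(nd)$, it follows that
$$\min_{\mathcal L}\|\cdot\|_\circledast-\tfrac14\le\min F/\lambda\le\min_{\mathcal L}\|\cdot\|_\circledast .$$
The gap is at least $\gamma_m/4-1/8$, which has order $\sqrt{\log d}$. ∎

### 5.2. Completion from Observed Tubes

The vertical masks of [1] reveal entire tubes. For such masks, with $d$ now part of the input, exact minimisation is already hard.

**Theorem 5.** *Given some integer tubes of a $d\times d\times2$ tensor and an integer $\ell$, it is NP-hard to decide whether there is a real completion with $\|Z\|_\circledast\le\ell$.*

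**Proof.** By [12], it is NP-hard to decide whether the $N$ vertices of a graph can be assigned unit vectors of $\mathbb R^3$ so that adjacent vertices receive orthogonal vectors.

Index rows and columns by three extra indices followed by three disjoint copies of the graph. Write the frontal slices as $P+Q$ and $P-Q$, so that the Fourier slices are $\sqrt2P$ and $\sqrt2Q$. Observe the diagonal tubes and the tubes at edges. Prescribe $P=Q=0$ at edges, and
$$\operatorname{diag}P=(N,N,N,0,\dots,0),\qquad\operatorname{diag}Q=(0,0,0,1,\dots,1).$$
Both traces equal $3N$, so every completion has $\|Z\|_\circledast\ge\|Z\|_\diamond\ge6N$. Set $\ell=6N$.

Suppose equality holds. Then $P$ and $Q$ are positive semidefinite, and all the $s_i(Z)$ are multiples of $(1,1)$. So $P$ and $Q$ have the same singular values. The diagonal of $P$ forces its rank to be at most three. Hence $Q$ is a Gram matrix of vectors in $\mathbb R^3$, which gives the required assignment.

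Conversely, given vectors $x_v$, rotate them so that $\sum_vx_vx_v^\top$ is diagonal. Use the three cyclic shifts of the coordinates on the three copies of the graph. The resulting Gram matrix $Q$, padded with zeros, has nonzero eigenvalues $N,N,N$. With $P=NI_3\oplus0$, we get $\|Z\|_\circledast=6N$. ∎

## 6. Conclusions and Perspectives

The rate stated in [1] is correct for the exact estimator, but computing that estimator is NP-hard. In the unconstrained problem, its thresholding algorithm attains the rate up to a factor $(\frac12+o(1))\log\kappa$, and no dimension-free analysis can improve this factor.

Theorem 3 concerns local minimisers and the iteration (2). It does not exclude other efficient estimators with a universal constant. We have also not determined the approximation threshold for sampling masks, where Theorem 5 gives only hardness of exact minimisation.

## Appendix A. Some Technical Results

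### Appendix A.1. Proof of Lemma 2

Call the objective $\phi$. By (F2),
$$\phi(Z)\ge\sum_i\big(\|s_i(Z)-w_i\|^2+2\theta\|s_i(Z)\|\big).$$
The right side is minimised by the $z_i$ of (1), and the elements of $\mathcal S_\theta(W)$ attain this minimum. So they are global minimisers.

Now let $Z$ be any local minimiser. Fix $k$, and mirror every perturbation at $-k$. Multiplying $Z[k]$ by unitary matrices, orthogonal if $k=-k$, changes neither $\|Z\|_F$ nor the penalty. Stationarity under these motions shows that $Z[k]W[k]^*$ and $Z[k]^*W[k]$ are Hermitian.

In singular bases of $Z[k]$, this means that $W[k]$ is block diagonal along the groups of equal singular values of $Z[k]$. The blocks belonging to positive singular values are Hermitian. Diagonalise those blocks and take an SVD of the remaining one. Both slices are now diagonal, with entries $z_{ik}=\sigma_i(Z[k])$ and real entries $w_{ik}$. We may arrange that $w_{ik}$ is nonincreasing within each group, and nonnegative when $z_{ik}=0$.

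If $z_{ik}>0>w_{ik}$, then decreasing $z_{ik}$ lowers the fit term and does not increase the penalty. So every $w_{ik}$ is nonnegative.

Suppose $z_{ik}>z_{jk}$ and $w_{ik}<w_{jk}$. Rotate the left and right singular vectors of $Z[k]$ by an angle $t$ in the $(i,j)$ plane. This increases its inner product with $W[k]$ by
$$\sin^2t\,(z_{ik}-z_{jk})(w_{jk}-w_{ik})>0,$$
contradicting local minimality. Hence $Z$ and $W$ have a common ordered SVD.

The tensors with these singular vectors and ordered nonnegative singular values form a convex cone. On it, $\phi$ is strictly convex and its minimiser is given by (1). Therefore $Z\in\mathcal S_\theta(W)$. ∎

### Appendix A.2. Proof of (11)

Put $\theta=3/(2\kappa)$, and let $\chi_{ik}\ge0$ be the diagonal entries of $G[k]$. Since $\sum_k\chi_{ik}^2\le1$,
$$\|Z\|_\circledast\ge\sum_{i,k}\chi_{ik}\,\sigma_i(Z[k]).$$

Fix $k$, and let $x_i$ be the diagonal entries of $Z[k]$. Let $Y$ be the diagonal matrix whose entries have the phases of the $x_i$ and moduli $|x_i|+\theta\chi_{ik}$.

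By (8), the indices split into consecutive groups on which the diagonals of $Z^*[k]$ and $G[k]$ are constant. The diagonals of both $Z^*[k]$ and $Z^*[k]+\theta G[k]$ decrease strictly from one group to the next. For $Z$ near $Z^*$, it follows that $\sigma_i(Y)=\sigma_i(D[k])+\theta\chi_{ik}$. Von Neumann's inequality for $Y$ and $Z[k]$ then gives
$$\|D[k]\|_F^2+\theta\sum_i\chi_{ik}|x_i|\le\tfrac12\big(\|D[k]\|_F^2+\|Z[k]\|_F^2\big)+\theta\sum_i\chi_{ik}\,\sigma_i(Z[k]).$$
Since $\|Z[k]\|_F^2=\|D[k]\|_F^2+\|O[k]\|_F^2$, we obtain
$$\sum_i\chi_{ik}\,\sigma_i(Z[k])\ge\sum_i\chi_{ik}\operatorname{Re}x_i-\frac{\|O[k]\|_F^2}{2\theta}.$$
Summing over $k$ proves (11). ∎
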